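# Linear Bandits in Fewer Rounds than Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a class of $q$-uniformly convex action sets in $\mathbb R^n$, Kerdreux, Roux, d'Aspremont and Pokutta obtain pseudo-regret $\tilde{\mathcal O}(n^{1/q}T^{1-1/q})$, trading the rate in $T$ for a lower power of $n$. Such a bound is informative only after $n$ rounds. We ask how far this trade can go over all action sets. On the nuclear norm ball of $d\times d$ matrices, where $n=d^2$, we show that a power iteration with a random complex step size has pseudo-regret $\tilde{\mathcal O}(d^{1/3}T^{2/3})$ against every oblivious loss sequence. It therefore learns in $\tilde{\mathcal O}(\sqrt n)$ rounds. It uses $\mathcal O(d)$ time and memory per round and needs no rank assumption on the losses. We prove that, up to logarithms, no symmetric convex body can be learned sooner. Hence the smallest possible dimension dependency in a $T^{1-1/q}$ bound is $n^{1/(2q)}$, for every $q\ge3$. Curvature rules this gain out: every uniformly convex set needs nearly $n$ rounds.

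## 1 Introduction

We study adversarial linear bandits on a *body* $\mathcal K\subset\mathbb R^n$, meaning a centrally symmetric compact convex set with non-empty interior. The adversary is *oblivious*: before play begins, it fixes loss vectors $c_1,\dots,c_T$ in the polar $\mathcal K^\circ$. In round $t$ the player picks $a_t\in\mathcal K$, possibly at random, and is told only the number $\langle c_t,a_t\rangle$. For $\gamma\in[0,1]$ we define

$$
\bar R_T^{\gamma}\triangleq \mathbb E\sum_{t=1}^T\langle c_t,a_t\rangle-\min_{a\in(1-\gamma)\mathcal K}\sum_{t=1}^T\langle c_t,a\rangle. \tag{Pseudo-Regret}
$$

The usual pseudo-regret is $\bar R_T=\bar R_T^0$. A positive $\gamma$ asks only for a fraction $1-\gamma$ of the best gain, and $\bar R_T^\gamma\le\bar R_T\le\bar R_T^\gamma+\gamma T$. We write $\mathcal R_T(\mathcal K)$ and $\mathcal R_T^\gamma(\mathcal K)$ for the minimax values.

Every body has $\mathcal R_T=\tilde{\mathcal O}(n\sqrt T)$, and the $\ell_p$ balls with $p\in[1,2]$ have $\mathcal R_T=\tilde{\mathcal O}(\sqrt{nT})$ [BCK12, BCL18]. Motivated by problems in which $n$ is very large, Kerdreux et al. [KRdP21] looked for a dependency below $\sqrt n$. Under additional regularity assumptions, they found the bound $\tilde{\mathcal O}(n^{1/q}T^{1-1/q})$ on $q$-uniformly convex sets. This equals $T(n/T)^{1/q}$ up to logarithms, so it says nothing when $T\le n$. The threshold looks natural, since the player receives one number per round about a vector with $n$ coordinates.

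Our aim is to find the true threshold over all action sets, and with it the best dimension dependency that a slower rate in $T$ can buy. The threshold turns out to be $\sqrt n$.

**Related Work.** Bubeck and Cesa-Bianchi [BC12, §5.5] asked which sets admit improved regret. Shamir [Sha15] showed that flat faces can force $n\sqrt T$. For $\ell_p$ balls, sublinear regret is impossible in high dimension [JMPR25]. High-probability $\tilde{\mathcal O}(\sqrt{nT})$ bounds are now known on the Euclidean ball [May26]. We know of no published adversarial bound, for losses ranging over all of $\mathcal K^\circ$, that is non-trivial when $T\ll n$.

On the nuclear norm ball, applying [BCK12] to a net of rank-one matrices gives $\tilde{\mathcal O}(d^{3/2}\sqrt T)$. Kotłowski and Neu [KN19] reach this rate efficiently for bandit PCA. Oja's iteration [Oja82] and the noisy power method [HP14] find a leading eigenvector of one fixed matrix, and the latter has been used in stochastic bandits [HHK+21]. For adversarial sequences with full information, [AZL17, CDST19] apply a function of the cumulative loss matrix to random vectors. A bandit player cannot do this, because past matrices can no longer be queried.

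Our way around this obstacle is a variant of the multivariate Golden–Thompson inequality of Sutter, Berta and Tomamichel [SBT17], whose complex interpolation argument we adapt. The lower bounds use Gaussian losses as in [Sha15], John's theorem [Bal97], and Lewis's position, which Kunsch [Kun16] used for adaptive approximation.

**Contribution.**

1. Theorem 3.1 gives $\bar R_T^\gamma=\tilde{\mathcal O}(\sqrt{NT/\gamma})$ and $\bar R_T=\tilde{\mathcal O}(N^{1/3}T^{2/3})$ whenever $\mathcal K^\circ$ is defined by a linear matrix inequality of size $N$. The dimension, which can be of order $N^2$, does not appear. On the nuclear norm ball, the second bound is optimal up to logarithms for $d\le T\le d^4$ (Theorem 3.3).

2. Theorem 3.2 gives a lower bound of order $\min\{T,n^{1/4}\sqrt T\}$, up to a logarithm, on every body. With Theorem 3.1, it determines the smallest value of $\mathcal R_T^\gamma$ over all bodies, for all $n$ and $T$ and any fixed $\gamma\in(0,1/4]$. For the usual pseudo-regret, it identifies the optimal exponent $1/(2q)$ for all $q\ge3$ (Corollary 3.5).

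3. Theorem 3.4 shows that the exponent $1/q$ cannot be improved on uniformly convex sets. In particular, rounding the nuclear norm ball within a constant factor squares the number of rounds needed to learn it.

**Outline.** Section 2 introduces the classes of sets, the matrix inequality, and the Gaussian games used for lower bounds. Section 3.1 describes the algorithm. Section 3.2 contains the main results, and Section 3.3 analyzes a single update. Appendix A proves the lower bound for uniformly convex sets.

**Notations.** We write $\|\cdot\|_{\mathcal K}$ for the gauge of $\mathcal K$ and $\|c\|_\star=\max_{a\in\mathcal K}\langle c,a\rangle$ for its dual norm. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|_{\rm op}$, and $x^*$ is the conjugate transpose. The unit sphere of $\mathbb C^N$ is $\mathbb S$. A standard complex Gaussian $g$ has $\mathbb E|g|^2=1$, so $|g|^2$ is a standard exponential variable. The average action is $\bar a=\frac1T\sum_ta_t$. The letter $c_0$ denotes a positive universal constant, and $\tilde{\mathcal O},\tilde\Theta$ hide powers of $\ln(enT)$ or $\ln(eNT)$.

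## 2 Preliminaries

We begin with the structure that the algorithm uses.

**Definition 2.1 (Spectral Representation).** A body $\mathcal K\subset\mathbb R^n$ has a *spectral representation of size $N$* if there is a linear map $\mathcal H$ from $\mathbb R^n$ to the $N\times N$ Hermitian matrices such that $\|c\|_\star=\lambda_{\max}(\mathcal H(c))$ for all $c$. Equivalently, $\mathcal K^\circ=\{c:\mathcal H(c)\preceq I\}$.

By symmetry of $\mathcal K$, we then have $\|c\|_\star=\|\mathcal H(c)\|_{\rm op}$ and $N\ge2$. For $z,x\in\mathbb S$, define $a(z,x)\in\mathbb R^n$ by

$$
\langle c,a(z,x)\rangle=-\operatorname{Re}\big(z^*\mathcal H(c)x\big)\quad\text{for all }c. \tag{Action}
$$

The right side is at most $\|c\|_\star$, so $a(z,x)\in\mathcal K$.

The main example is the nuclear norm ball in $\mathbb R^{d_1\times d_2}$, whose dual norm is the operator norm. It has a representation of size $N=d_1+d_2$, namely

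$$
\mathcal H(C)=\begin{pmatrix}0&C\\ C^\top&0\end{pmatrix}.
$$

Splitting vectors into two blocks gives $a(z,x)=-\operatorname{Re}(\bar z_1x_2^\top+x_1\bar z_2^\top)$, a matrix of rank at most four. Restricting $\mathcal H$ to a subspace yields, for every $n$, a body in $\mathbb R^n$ with $N=2\lceil\sqrt n\rceil$.

A power iteration follows an ordered product of matrices, whereas regret involves their sum. The next lemma connects the two by averaging over the argument of a complex step size. It is a half-disc version of the inequality of [SBT17], which averages over a vertical line.

**Lemma 2.2 (Products of Exponentials).** Let $H_1,\dots,H_m$ be Hermitian and put $\varphi(\omega)=\ln\|e^{\omega H_m}\cdots e^{\omega H_1}\|_{\rm op}$. For every $\eta>0$,

$$
\lambda_{\max}\Big(\sum_jH_j\Big)\le\frac{2}{\pi\eta}\int_{-\pi/2}^{\pi/2}\varphi(\eta e^{i\vartheta})\cos\vartheta\,d\vartheta .
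$$

*Proof.* Call the product $\Pi(\omega)$. It is invertible, so $\varphi$ is continuous. As the supremum of $\ln|u^*\Pi(\omega)v|$ over unit vectors $u,v$, the function $\varphi$ is subharmonic. It vanishes on the imaginary axis, where $\Pi$ is unitary.

On the circle $|\omega|=\eta$, set $f(\omega)=\varphi(\omega)$ on the right half and $f(\omega)=-\varphi(-\bar\omega)$ on the left half. This function is continuous. Its harmonic extension $P$ to the disc is odd under $\omega\mapsto-\bar\omega$, so it vanishes on the imaginary diameter. Thus $P=\varphi$ on the boundary of the right half-disc, and the maximum principle gives $\varphi\le P$ inside.

Let $v$ be a leading unit eigenvector of $\sum_jH_j$. For real $s\downarrow0$,

$$
P(s)\ge\varphi(s)\ge\ln|v^*\Pi(s)v|=s\,\lambda_{\max}\Big(\sum_jH_j\Big)+\mathcal O(s^2).
$$

We have $P(0)=0$. By the Poisson formula, the derivative of $P$ at $0$ in the real direction is $\frac1{\pi\eta}\int_{-\pi}^{\pi}f(\eta e^{i\vartheta})\cos\vartheta\,d\vartheta$. The two half-circles contribute equally, which gives the claim. ∎

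Our negative result needs only a weak form of curvature.

**Definition 2.3 (Round Set).** For $\delta\in(0,1/16]$, a body is *$\delta$-round* if all $a,a'\in\mathcal K$ with $\|(a+a')/2\|_{\mathcal K}\ge1-\delta$ satisfy $\|a-a'\|_{\mathcal K}\le1/2$.

An $(\alpha,q)$-uniformly convex set in the sense of [KRdP21] satisfies

$$
\|(a+a')/2\|_{\mathcal K}\le1-\tfrac{\alpha}{4q}\|a-a'\|_{\mathcal K}^q\quad\text{for all }a,a'\in\mathcal K.
$$

It is therefore $\delta$-round with $\delta=\min\{1/16,\ \alpha/(q2^{q+2})\}$.

The game is unchanged by the substitution $a\mapsto Q^\top a$, $c\mapsto Q^{-1}c$, for invertible $Q$. We use two classical choices of coordinates. In the rest of this section, $g$ is a standard Gaussian vector in $\mathbb R^n$.

**Lemma 2.4 (Two Positions).** For every body, each of the following holds in suitable coordinates.

(a) $\mathcal K$ lies in the Euclidean unit ball, and there is a symmetric random unit vector $u\in\mathcal K$ with $\mathbb E\,uu^\top=I/n$. In particular, $\|u\|_\star=1$.

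(b) $\mathbb E\|g\|_\star=1$, and $\mathbb E\|Sg\|_\star\ge\operatorname{tr}(S)/n$ for all $S\succeq0$.

*Proof.* Part (a) is John's theorem for the enclosing ellipsoid of minimal volume [Bal97].

For (b), choose $Q$ maximizing $|\det Q|$ subject to $\mathbb E\|Qg\|_\star\le1$, and change coordinates so that $Q=I$. By maximality and homogeneity, for $s>0$,

$$
\det(I+sS)^{1/n}\le\mathbb E\|(I+sS)g\|_\star\le1+s\,\mathbb E\|Sg\|_\star .
$$

Differentiate at $s=0$. ∎

Let $\Gamma$ be a centered Gaussian vector with $\mathbb E\|\Gamma\|_\star\le1$. For each $a\in\mathcal K$, the standard deviation of $\langle\Gamma,a\rangle$ is at most $\sqrt{\pi/2}$. Gaussian concentration and the Poincaré inequality then give

$$
\mathbb P(\|\Gamma\|_\star>1+s)\le e^{-s^2/\pi},\qquad \mathbb E\|\Gamma\|_\star^2\le2.6. \tag{1}
$$

Put $L=10\sqrt{\ln(eT)}$. For $\theta\in\mathbb R^n$ and independent copies $\Gamma_t$ of $\Gamma$, we consider the losses

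$$
c_t=-\theta+\Gamma_t/L. \tag{Gaussian Game}
$$

These may leave $\mathcal K^\circ$, so we extend each player arbitrarily to all real feedback.

**Lemma 2.5 (From Bounded to Gaussian Losses).** Let $\gamma\le1/4$, and suppose a player has $\bar R_T^\gamma\le R$ on every sequence in $\mathcal K^\circ$. In any Gaussian game with $\|\theta\|_\star\le1/2$,

$$
\mathbb E\langle\theta,\bar a\rangle\ge(1-\gamma)\|\theta\|_\star-3R/T .
$$

*Proof.* Let $X$ be the value of $\bar R_T^\gamma$ on the realized sequence. By (1), the probability that some $c_t$ leaves $\mathcal K^\circ$ is at most $T(eT)^{-5}$. We always have $X\le2\sum_t\|c_t\|_\star$, and $\mathbb E\|c_t\|_\star^2\le1$. Cauchy–Schwarz therefore gives $\mathbb EX\le R+1$.

Since $a_t$ is independent of $\Gamma_t$, Jensen's inequality gives

$$
\mathbb EX\ge-T\,\mathbb E\langle\theta,\bar a\rangle+(1-\gamma)T\|\theta\|_\star .
$$

Finally, a first loss $\pm c$ with $\|c\|_\star=1$, followed by zeros, shows that $R\ge3/4$. Hence $R+1\le3R$. ∎

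**Lemma 2.6 (Gaussian Posterior).** Let $w=\mathbb E\|g\|_\star$ and $\Gamma=g/w$. Draw $\theta=\varepsilon g_0/w$, where $g_0$ is an independent standard Gaussian vector. After $m$ rounds of any strategy, the law of $g_0$ given the player's randomness and observations is $\mathcal N(\hat g,(I+B)^{-1})$, where

$$
B\succeq0,\qquad\operatorname{tr}B\le m\varepsilon^2L^2,\qquad\mathbb E|\hat g|^2\le m\varepsilon^2L^2 .
$$

*Proof.* Each action is determined by the player's randomness and earlier observations. Multiplying the Gaussian likelihoods gives the stated law, with $B=\varepsilon^2L^2\sum_{t:a_t\ne0}a_ta_t^\top/|a_t|^2$. By the law of total variance, $\mathbb E|\hat g|^2=n-\mathbb E\operatorname{tr}(I+B)^{-1}\le\mathbb E\operatorname{tr}B$. ∎

## 3 Pseudo-Regret Bounds with the Smallest Dimension Dependency

### 3.1 Complex Power Iteration for Bandits

Write $H_t=\mathcal H(c_t)$. Bandit mirror descent estimates the whole loss vector, which has $n$ coordinates. Algorithm 1 keeps one vector $x_t\in\mathbb S$ and estimates only $H_tx_t$, which has $N$ coordinates.

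> **Algorithm 1: Complex Power Iteration (CPI)**
>
> **Input:** $\eta>0$, $\gamma\in(0,1]$, a spectral representation of size $N$.
>
> **Initialize:** Draw $\vartheta$ with density $\frac2\pi\cos^2\vartheta$ on $[-\frac\pi2,\frac\pi2]$. Set $\omega=\eta e^{i\vartheta}$ and $\sigma=12\eta$. Draw $x_1$ uniformly on $\mathbb S$.
>
> **For** $t=1,\dots,T$:
>
> 1. Draw $\xi_t\sim\mathrm{Ber}(\gamma)$.
> 2. If $\xi_t=0$, play $a_t=a(x_t,x_t)$, set $x_{t+1}=x_t$, and end the round.
> 3. Otherwise, draw $z_t$ uniformly on $\mathbb S$ and play $a_t=a(z_t,x_t)$.
> 4. Set $\tilde h_t=-2N\langle c_t,a_t\rangle z_t$ and $y_t=x_t+\omega\tilde h_t$.
> 5. Draw standard complex Gaussians $g_t^0\in\mathbb C$ and $g_t\in\mathbb C^N$, and set $x_{t+1}=(g_t^0y_t+\sigma g_t)/|g_t^0y_t+\sigma g_t|$.

All draws are independent. An update takes $\mathcal O(N)$ operations and memory. On the nuclear norm ball, so does producing the action in factored form.

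Although the game is real, complex numbers serve two purposes. The random argument of $\omega$ compensates for the failure of the $H_t$ to commute. The resampling in Step 5 keeps the estimation noise from destroying the overlap of $x_t$ with a comparator. With complex Gaussians, this step costs $\tilde{\mathcal O}(N\eta^2)$ in the analysis. With real ones, the same calculation gives only $\mathcal O(\sqrt N\eta)$.

### 3.2 Main Results

**Theorem 3.1 (Linear Bandit on Spectrally Represented Sets).** Let $\mathcal K$ have a spectral representation of size $N$, and put $\ell=\ln(eNT)$. For any $\gamma\in(0,1]$, CPI with $\eta=1/(14\sqrt{\gamma NT})$ satisfies

$$
\bar R_T^\gamma\le60\,\ell\sqrt{NT/\gamma}
$$

on every sequence $c_1,\dots,c_T\in\mathcal K^\circ$. With $\gamma=\min\{1,(30\ell)^{2/3}(N/T)^{1/3}\}$, it satisfies

$$
\bar R_T\le30\,\ell^{2/3}N^{1/3}T^{2/3}.
$$

*Proof.* If $\gamma NT<1$, the first bound exceeds $2T$ and is trivial. We may thus assume $\eta\le1/4$, as Lemma 3.10 requires. Put

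$$
\beta=290N\eta^2\ln\big(e+1/(N\eta^2)\big).
$$

Condition on $\vartheta$ and on the set $S=\{t_1<\dots<t_m\}$ of rounds with $\xi_t=1$. Since the adversary is oblivious, the matrices $E_j=e^{\omega H_{t_j}}$ are now deterministic. Let $u_{m+1}$ be a leading left singular vector of $E_m\cdots E_1$, of unit length. Going backwards, define

$$
\kappa_j=|E_j^*u_{j+1}|,\qquad u_j=E_j^*u_{j+1}/\kappa_j .
$$

Then $u_{j+1}^*E_jx=\kappa_j\,u_j^*x$ for all $x$, and

$$
\sum_j\ln\kappa_j=\ln\|E_m\cdots E_1\|_{\rm op}\triangleq\varphi_S(\omega).
$$

Let $x^{(j)}$ be the state after $j-1$ updates, and let $\Phi_j$ be the conditional expectation of $\ln|u_j^*x^{(j)}|^2$. Initially $|u_1^*x^{(1)}|^2$ has law $\mathrm{Beta}(1,N-1)$, so $\Phi_1=-\sum_{k<N}1/k\ge-\ln(eN)$. At the end, $\Phi_{m+1}\le0$. Lemma 3.10 with $u=u_{j+1}$ gives

$$
\Phi_{j+1}\ge\Phi_j+2\ln\kappa_j-2\eta\cos\vartheta\;\mathbb E\big[x_{t_j}^*H_{t_j}x_{t_j}\mid\vartheta,S\big]-\beta .
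$$

Summing over $j$, we obtain

$$
\eta\cos\vartheta\;\mathbb E\Big[\sum_{t\in S}x_t^*H_tx_t\Bigm|\vartheta,S\Big]\ge\varphi_S(\eta e^{i\vartheta})-\frac{\ln(eN)+|S|\beta}{2}.
$$

Multiply by $\frac{2}{\pi\eta}\cos\vartheta$ and integrate over $[-\frac\pi2,\frac\pi2]$. The density of $\vartheta$ appears on the left, and Lemma 2.2 applies on the right:

$$
\mathbb E\Big[\sum_{t\in S}x_t^*H_tx_t\Bigm|S\Big]\ge\lambda_{\max}\Big(\sum_{t\in S}H_t\Big)-\frac{2(\ln(eN)+|S|\beta)}{\pi\eta}.
$$

Now average over $S$. The state $x_t$ is independent of $\xi_t$, and $\lambda_{\max}$ is convex. After dividing by $\gamma$,

$$
\mathbb E\sum_{t=1}^Tx_t^*H_tx_t\ge\Big\|\sum_{t=1}^Tc_t\Big\|_\star-\frac2\pi\Big(\frac{\ln(eN)}{\gamma\eta}+\frac{T\beta}{\eta}\Big).
$$

Rounds with $\xi_t=1$ have expected loss zero, because $z_t$ is symmetric. The total expected loss is therefore $-(1-\gamma)\,\mathbb E\sum_tx_t^*H_tx_t$. It follows that

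$$
\bar R_T^\gamma\le\frac{\ln(eN)}{\gamma\eta}+185\,N\eta T\ln\Big(e+\frac1{N\eta^2}\Big).
$$

For the prescribed $\eta$, the last logarithm is at most $\ln(199T)\le3.2\,\ell$. This gives the first bound.

The second follows from $\bar R_T\le\bar R_T^\gamma+\gamma T$ when the prescribed $\gamma$ is less than $1$. When it equals $1$, the claimed bound exceeds $2T$. ∎

Theorem 3.1 provides a body with $N=2\lceil\sqrt n\rceil$ in every dimension. No body can be learned substantially sooner. A body of small Gaussian width admits strong noise, which hides a planted direction. A body of large width makes a Gaussian objective hard to optimize.

**Theorem 3.2 (Lower Bound on Every Body).** For every body $\mathcal K\subset\mathbb R^n$, every $T\ge1$ and every $\gamma\in[0,1/4]$,

$$
\mathcal R_T^\gamma(\mathcal K)\ge c_0\min\Big\{T,\ n^{1/4}\sqrt{T/\ln(eT)}\Big\}.
$$

*Proof.* Take a player with $\bar R_T^\gamma\le R$ on all sequences. Use the coordinates of Lemma 2.4(a), and put $w=\mathbb E\|g\|_\star$ and $\Gamma=g/w$.

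*A planted direction.* Let $\theta=\varepsilon u$, where $u$ is the random vector of Lemma 2.4(a) and

$$
\varepsilon=\frac12\min\Big\{1,\frac{\sqrt{n/T}}{Lw}\Big\}.
$$

Let $P_u$ be the law of the play, and let $P_0$ be its law when $\theta=0$. By the chain rule,

$$
\mathbb E_u\mathrm{KL}(P_0\|P_u)=\frac{\varepsilon^2L^2w^2}{2}\,\mathbb E_{P_0}\sum_{t:a_t\ne0}\frac{\mathbb E_u\langle u,a_t\rangle^2}{|a_t|^2}\le\frac{T\varepsilon^2L^2w^2}{2n}\le\frac18 .
$$

The variable $\langle u,\bar a\rangle$ lies in $[-1,1]$. Under $P_0$ it has mean zero after averaging over $u$. Pinsker's and Jensen's inequalities give $\mathbb E_u\mathbb E_{P_u}\langle u,\bar a\rangle\le1/2$. Lemma 2.5 then yields $3R/T\ge\varepsilon/4$, so

$$
R\ge\frac1{24}\min\Big\{T,\frac{\sqrt{nT}}{Lw}\Big\}. \tag{2}
$$

*A Gaussian objective.* For every $\theta$, bounded or not,

$$
\mathbb E\langle\theta,\bar a\rangle\ge\tfrac34\|\theta\|_\star-4\|\theta\|_\star^2-3R/T. \tag{3}
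$$

Indeed, Lemma 2.5 covers $\|\theta\|_\star\le1/2$, and otherwise the right side is below $-\|\theta\|_\star$.

Draw $\theta=\varepsilon g_0/w$, now with $\varepsilon=\min\{1/100,\ w/(2L\sqrt T)\}$. Since $|\bar a|\le1$, Lemma 2.6 gives

$$
\mathbb E\langle\theta,\bar a\rangle=\frac\varepsilon w\,\mathbb E\langle\hat g,\bar a\rangle\le\frac{\varepsilon^2L\sqrt T}{w}\le\frac\varepsilon2 .
$$

Averaging (3) and using (1), we get $3R/T\ge\varepsilon/4-10.4\,\varepsilon^2\ge\varepsilon/8$. Hence

$$
R\ge\frac1{24}\min\Big\{\frac T{100},\frac{w\sqrt T}{2L}\Big\}. \tag{4}
$$

Use (2) if $w\le n^{1/4}$, and (4) otherwise. ∎

The exponent $2/3$ in Theorem 3.1 is also necessary on the nuclear norm ball. The proof follows an idea of [Sha15]: noise normal to a face makes the actions near that face uninformative.

**Theorem 3.3 (Nuclear Norm Ball).** Let $\mathcal K$ be the nuclear norm ball in $\mathbb R^{d\times d}$, with $d\ge2$. For $T\le d^4$,

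$$
\mathcal R_T(\mathcal K)=\tilde\Theta\big(\min\{T,\ d^{1/3}T^{2/3}\}\big).
$$

*Proof.* The upper bound is Theorem 3.1 with $N=2d$, together with the trivial bound $2T$.

For the lower bound, take a player with $\bar R_T\le R$ on all sequences. Let $\Gamma=(g_0I+W/\sqrt d)/3$, where the scalar $g_0$ and the entries of $W$ are independent standard Gaussians. Since $\mathbb E\|W\|_{\rm op}\le2\sqrt d$, we have $\mathbb E\|\Gamma\|_{\rm op}\le1$. Let $u$ be uniform on the unit sphere of $\mathbb R^d$, and let $\varepsilon\le1/4$. Write $P_0$ and $P_u$ for the laws of the play when $\theta=I/4$ and $\theta=I/4+\varepsilon uu^\top$.

Every action $A$ has $|\operatorname{tr}A|\le1$ and $\|A\|_F\le1$. By Lemma 2.5, $\mathbb E_{P_0}\sum_t(1-\operatorname{tr}A_t)\le12R$. Under $P_0$, the expected number of rounds with $\operatorname{tr}A_t<1/2$ is thus at most $24R$.

The feedback from $A$ has variance $((\operatorname{tr}A)^2+\|A\|_F^2/d)/(9L^2)$. For $A\ne0$, the fourth moments of $u$ give

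$$
\frac{\mathbb E_u(u^\top Au)^2}{(\operatorname{tr}A)^2+\|A\|_F^2/d}\le\frac{(\operatorname{tr}A)^2+2\|A\|_F^2}{d^2\big((\operatorname{tr}A)^2+\|A\|_F^2/d\big)} .
$$

This is always at most $2/d$, and it is at most $12/d^2$ when $\operatorname{tr}A\ge1/2$. Hence

$$
2\,\mathbb E_u\mathrm{KL}(P_0\|P_u)\le9L^2\varepsilon^2M,\qquad M\triangleq\frac{48R}{d}+\frac{12T}{d^2}.
$$

Take $\varepsilon=\min\{1/4,\ 1/(12L\sqrt M)\}$. Pinsker's inequality gives $\mathbb E_u\mathbb E_{P_u}u^\top\bar Au\le1/d+1/4\le3/4$.

Under $P_u$ we have $\|\theta\|_{\rm op}-\langle\theta,\bar A\rangle\ge\varepsilon(1-u^\top\bar Au)$. Lemma 2.5 therefore gives $3R/T\ge\varepsilon/4$, that is,

$$
R\ge c_0\min\Big\{T,\ \frac TL\sqrt{\frac dR},\ \frac{d\sqrt T}{L}\Big\}.
$$

Solve for $R$ in the middle case, and note that $d\sqrt T\ge d^{1/3}T^{2/3}$ when $T\le d^4$. ∎

On a curved set, a near-optimal action says enough about the loss vector that repeated optimization recovers it. This cannot be done in much fewer than $n$ rounds.

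**Theorem 3.4 (Lower Bound on Uniformly Convex Sets).** Every $\delta$-round body $\mathcal K\subset\mathbb R^n$ satisfies

$$
\mathcal R_T(\mathcal K)\ge c_0\,\delta\min\Big\{T,\ \sqrt{\delta nT/\ln(eT)}\Big\}.
$$

The proof is in Appendix A. We can now answer the question of the introduction.

**Corollary 3.5 (Optimal Dimension Dependency).**

(a) For each fixed $\gamma\in(0,1/4]$, and for all $n$ and $T$,

$$
\inf_{\mathcal K\subset\mathbb R^n}\mathcal R_T^\gamma(\mathcal K)=\tilde\Theta\big(\min\{T,\ n^{1/4}\sqrt T\}\big).
$$

(b) Let $q\ge2$, and suppose bodies $\mathcal K_n\subset\mathbb R^n$ satisfy $\mathcal R_T(\mathcal K_n)=\tilde{\mathcal O}(n^sT^{1-1/q})$ uniformly in $n$ and $T$. Then $s\ge1/(2q)$. A single sequence of bodies attains $s=1/(2q)$ for every $q\ge3$.

(c) If the bodies in (b) are uniformly convex with parameters independent of $n$, then $s\ge1/q$.

*Proof.* Part (a) combines Theorems 3.1 and 3.2, with $N=2\lceil\sqrt n\rceil$. For the lower bound in (b), take $T=\lceil\sqrt n\rceil$ in Theorem 3.2. For the upper bound, use Theorem 3.1 and

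$$
\min\{T,N^{1/3}T^{2/3}\}\le T(N/T)^{1/q}\quad\text{for }q\ge3 .
$$

For (c), take $T=n$ in Theorem 3.4. ∎

**Remark 3.6 (Curvature Can Hurt).** Let $d\ge3$ and $p=1+1/\ln d$. The Schatten $p$-norm is within a factor $e$ of the nuclear norm. By [BCL94], points of its unit ball satisfy

$$
\|(a+a')/2\|_p^2\le1-\tfrac{p-1}{4}\|a-a'\|_p^2,
$$

so this ball is $\frac{p-1}{32}$-round. By Theorem 3.4, bringing the average regret below a small multiple of $1/\ln d$ takes about $d^2$ rounds on it, up to logarithms. On the nuclear norm ball, $\tilde{\mathcal O}(d)$ rounds suffice.

**Remark 3.7 (Rank-One Actions).** On the nuclear norm ball, Theorem 3.1 holds up to constants even if only matrices $vv'^\top$ with $|v|,|v'|\le1$ may be played. In Step 2, play a random such matrix with mean $a(x_t,x_t)$. In Step 3, the action is a sum of four such matrices, formed from real and imaginary parts. Play one of them uniformly at random and multiply the feedback by four.

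Each of the four losses has the form $\operatorname{Re}(z_t^*h')$ for a fixed $h'$ with $|h'|\le1$. The estimator therefore stays unbiased, and its $L^2$ and $L^4$ bounds below grow by a factor of at most four. The proof goes through with $\sigma=48\eta$.

### 3.3 Technical Lemmas

It remains to analyze one update. The lemmas below do not depend on the rest of the run.

**Lemma 3.8 (Moments of the Estimator).** Let $h\in\mathbb C^N$ with $|h|\le1$, let $z$ be uniform on $\mathbb S$, and put $\tilde h=2N\operatorname{Re}(z^*h)z$. For every $u\in\mathbb S$,

$$
\mathbb E\tilde h=h,\qquad\mathbb E|\tilde h|^2\le2N,\qquad\mathbb E|u^*(\tilde h-h)|^4\le6^4 .
$$

*Proof.* We have $\tilde h=N(zz^*h+zz^\top\bar h)$, with $\mathbb Ezz^*=I/N$ and $\mathbb Ezz^\top=0$. This gives the mean. The second claim follows from $\mathbb E(\operatorname{Re}z^*h)^2=|h|^2/(2N)$.

For a unit vector $v$,

$$
\mathbb E|v^*z|^8=\frac{24}{N(N+1)(N+2)(N+3)}\le\frac{24}{N^4}.
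$$

By Cauchy–Schwarz, $\mathbb E|u^*\tilde h|^4\le16\cdot24=384$. Minkowski's inequality and $384^{1/4}+1\le6$ finish the proof. ∎

Centered noise can lower the expected logarithm of a modulus. An additive term inside the logarithm compensates for this at every point, including near zero.

**Lemma 3.9 (Regularized Logarithm).** Let $b\in\mathbb C$ and $\sigma>0$, and let $\zeta$ be a centered complex random variable. Suppose that $v\triangleq3\mathbb E|\zeta|^2+\mathbb E|\zeta|^4/\sigma^2<\sigma^2$. Then

$$
\mathbb E\ln\big(|b+\zeta|^2+\sigma^2\big)\ge\ln\big(|b|^2+\sigma^2-v\big).
$$

*Proof.* Put $P=|b|^2+\sigma^2$, $P'=|b+\zeta|^2+\sigma^2$ and $\Delta=P'-P$. From $\ln s\ge1-1/s$,

$$
\ln\frac{P'}{P}\ge\frac{\Delta}{P'}=\frac\Delta P-\frac{\Delta^2}{PP'} .
$$

We have $|\Delta|\le|\zeta|(2|b+\zeta|+|\zeta|)$. By Cauchy–Schwarz,

$$
\Delta^2\le|\zeta|^2\big(4+|\zeta|^2/\sigma^2\big)P' .
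$$

Since $\mathbb E\Delta=\mathbb E|\zeta|^2$, we conclude that $\mathbb E\ln P'\ge\ln P-v/P\ge\ln(P-v)$. ∎

**Lemma 3.10 (One Update).** Let $H$ be Hermitian with $\|H\|_{\rm op}\le1$, and let $x,u\in\mathbb S$. Let $\omega=\eta e^{i\vartheta}$ with $0<\eta\le1/4$, and let $\sigma=12\eta$. Take $\tilde h$ as in Lemma 3.8 with $h=Hx$. With independent standard complex Gaussians $g^0\in\mathbb C$ and $g\in\mathbb C^N$, set

$$
y=x+\omega\tilde h,\qquad Y=g^0y+\sigma g,\qquad x_+=Y/|Y| .
$$

Then

$$
\mathbb E\ln|u^*x_+|^2\ge\ln|u^*e^{\omega H}x|^2-2\eta\cos\vartheta\;x^*Hx-290N\eta^2\ln\Big(e+\frac1{N\eta^2}\Big).
$$

*Proof.* We bound $\mathbb E\ln|u^*Y|^2$ from below and $\mathbb E\ln|Y|^2$ from above. Write $\chi=\mathbb E\ln|g^0|^2$, a finite constant that will cancel.

*The numerator.* Given $y$, the variable $u^*Y$ is a centered complex Gaussian of variance $|u^*y|^2+\sigma^2$. Therefore

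$$
\mathbb E\ln|u^*Y|^2=\chi+\mathbb E\ln\big(|b+\zeta|^2+\sigma^2\big),
$$

where $b=u^*(I+\omega H)x$ and $\zeta=\omega u^*(\tilde h-h)$. By Lemma 3.8, the quantity $v$ of Lemma 3.9 is at most $108\eta^2+9\eta^2$, while $\sigma^2=144\eta^2$. The last expectation is thus at least $\ln(|b|^2+27\eta^2)$.

Moreover, $\|e^{\omega H}-I-\omega H\|_{\rm op}\le\eta^2$ and $|b|\le5/4$, so

$$
|u^*e^{\omega H}x|^2\le(|b|+\eta^2)^2\le|b|^2+3\eta^2 .
$$

This proves

$$
\mathbb E\ln|u^*Y|^2\ge\chi+\ln|u^*e^{\omega H}x|^2. \tag{5}
$$

*The denominator.* Put $\mu=\mathbb E|y|^2$. Since $x^*Hx$ is real, Lemma 3.8 gives

$$
\tfrac12\le\mu\le1+2\eta\cos\vartheta\;x^*Hx+2N\eta^2 .
$$

Apply Jensen's inequality conditionally on $g^0$. With $s=2N\sigma^2=288N\eta^2$,

$$
\mathbb E\ln|Y|^2\le\mathbb E\ln\big(\mu|g^0|^2+N\sigma^2\big)\le\chi+\ln\mu+\mathbb E\ln\big(1+s/|g^0|^2\big).
$$

As $\mathbb P(|g^0|^2\le r)\le\min\{r,1\}$, the last term equals

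$$
\int_0^\infty\mathbb P(|g^0|^2\le r)\frac{s\,dr}{r(r+s)}\le s\ln(1+1/s)+s=s\ln(e+e/s).
$$

Using $\ln\mu\le\mu-1$, we obtain

$$
\mathbb E\ln|Y|^2\le\chi+2\eta\cos\vartheta\;x^*Hx+290N\eta^2\ln\Big(e+\frac1{N\eta^2}\Big). \tag{6}
$$

Subtract (6) from (5). ∎

## 4 Conclusion

A linear bandit in dimension $n$ can be learned against an oblivious adversary in about $\sqrt n$ rounds, and no body allows substantially fewer. The nuclear norm ball attains this limit with an algorithm that stores a single vector and never estimates the loss matrix. For $q\ge3$, this halves the dimension exponent of the trade-off in [KRdP21]. Uniformly convex sets cannot share the gain, because on them optimizing is nearly as hard as estimating.

Our upper bound holds in expectation and assumes no observation noise beyond what the losses themselves contain. It uses obliviousness when the comparators $u_j$ are built from future losses, and we make no claim for adaptive adversaries.

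Two questions are left open. For the usual pseudo-regret with $2\le q<3$, we prove only the lower bound $1/(2q)$ on the exponent, and Theorem 3.3 shows that the square nuclear norm ball does not attain it. It would also be valuable to describe all bodies that can be learned in $n^{1-\Omega(1)}$ rounds. A small spectral representation is sufficient, and the absence of uniform convexity is necessary.

## References

[AZL17] Z. Allen-Zhu and Y. Li. Follow the compressed leader: faster online learning of eigenvectors and faster MMWU. ICML, 2017.

[Bal97] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

[BC12] S. Bubeck and N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning*, 2012.

[BCK12] S. Bubeck, N. Cesa-Bianchi and S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. COLT, 2012.

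[BCL94] K. Ball, E. Carlen and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, 1994.

[BCL18] S. Bubeck, M. Cohen and Y. Li. Sparsity, variance and curvature in multi-armed bandits. ALT, 2018.

[CDST19] Y. Carmon, J. Duchi, A. Sidford and K. Tian. A rank-1 sketch for matrix multiplicative weights. COLT, 2019.

[HHK+21] B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang and J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. NeurIPS, 2021.

[HP14] M. Hardt and E. Price. The noisy power method: a meta algorithm with applications. NeurIPS, 2014.

[JMPR25] E. Johnson, D. Martínez-Rubio, C. Pike-Burke and P. Rebeschini. On the necessity of adaptive regularisation: optimal anytime online learning on $\ell_p$-balls. arXiv:2506.19752, 2025.

[KN19] W. Kotłowski and G. Neu. Bandit principal component analysis. COLT, 2019.

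[KRdP21] T. Kerdreux, C. Roux, A. d'Aspremont and S. Pokutta. Linear bandits on uniformly convex sets. arXiv:2103.05907, 2021.

[Kun16] R. Kunsch. Bernstein numbers and lower bounds for the Monte Carlo error. In *Monte Carlo and Quasi-Monte Carlo Methods*, 2016.

[May26] J. Mayo. Curvature-matched exploration: high-probability $\tilde O(\sqrt{dT})$ regret for adversarial linear bandits on the Euclidean ball. arXiv:2611.37836, 2026.

[Oja82] E. Oja. A simplified neuron model as a principal component analyzer. *Journal of Mathematical Biology*, 1982.

[SBT17] D. Sutter, M. Berta and M. Tomamichel. Multivariate trace inequalities. *Communications in Mathematical Physics*, 2017.

[Sha15] O. Shamir. On the complexity of bandit linear optimization. COLT, 2015.

## A Consequences of Set Roundness

We prove Theorem 3.4 by turning a low-regret player into an estimator of $\theta$, and comparing its error with the Bayes risk.

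*Proof of Theorem 3.4.* Take a player with $\bar R_T\le R$ on all sequences. Use the coordinates of Lemma 2.4(b), so that $w=1$, and take $\Gamma=g$. Set

$$
J=\lceil128/\delta\rceil,\qquad\varepsilon=\min\Big\{\frac1{100},\frac1L\sqrt{\frac n{JT}}\Big\},\qquad\rho=\frac{\delta\varepsilon}8 .
$$

Then $16\varepsilon\le J\rho\le16.01\,\varepsilon$. Draw $\theta=\varepsilon g_0$ as in Lemma 2.6.

**The estimator.** Start from $\hat\theta_0=0$, and write $r_j=\theta-\hat\theta_j$. For $j=0,\dots,J-1$, run a fresh copy of the player for $T$ rounds, adding $\langle\hat\theta_j,a_t\rangle$ to each feedback. This copy faces the Gaussian game with parameter $r_j$. Let $\bar a_j$ be its average action. Choose $v_j$ with $\|v_j\|_\star=1$ and $\langle v_j,\bar a_j\rangle=\|\bar a_j\|_{\mathcal K}$, and set

$$
\hat\theta_{j+1}=\hat\theta_j+\rho v_j .
$$

**Lower bound on the error.** The procedure uses $JT$ rounds. By Lemma 2.6, given all its observations, $r_J$ is distributed as a fixed vector plus $\varepsilon(I+B)^{-1/2}g$, with $\operatorname{tr}B\le n$. Shifting a symmetric random vector cannot decrease its expected norm. Lemma 2.4(b) and the convexity of $s\mapsto(1+s)^{-1/2}$ give

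$$
\mathbb E\|r_J\|_\star\ge\frac\varepsilon n\,\mathbb E\operatorname{tr}(I+B)^{-1/2}\ge\frac{\varepsilon}{\sqrt2}. \tag{7}
$$

**Upper bound on the error.** Call run $j$ *good* if $\langle r_j,\bar a_j\rangle\ge\|r_j\|_\star-2\rho$. Suppose it is good and $\|r_j\|_\star\ge\varepsilon/4$. Let $a'$ maximize $\langle r_{j+1},\cdot\rangle$ over $\mathcal K$. Since $\|r_{j+1}-r_j\|_\star=\rho$, we also have $\langle r_j,a'\rangle\ge\|r_j\|_\star-2\rho$.

As $2\rho\le\delta\|r_j\|_\star$, both $\bar a_j$ and $(\bar a_j+a')/2$ have gauge at least $1-\delta$. Roundness gives $\|\bar a_j-a'\|_{\mathcal K}\le1/2$, so $\langle v_j,a'\rangle\ge1-\delta-1/2\ge1/4$. Consequently,

$$
\|r_{j+1}\|_\star=\langle r_j,a'\rangle-\rho\langle v_j,a'\rangle\le\|r_j\|_\star-\rho/4 .
$$

In all other cases, $\|r_{j+1}\|_\star\le\|r_j\|_\star+\rho$. If $F$ is the number of runs that are not good, induction on the runs gives

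$$
\|r_J\|_\star\le\max\Big\{\|\theta\|_\star-\frac{J\rho}4,\ \frac\varepsilon4+\rho\Big\}+\frac54\rho F. \tag{8}
$$

When $\|\theta\|_\star\le1/4$, every $r_j$ has norm at most $1/4+J\rho\le1/2$. Condition on such a $\theta$ and on the earlier runs. By Lemma 2.5 and Markov's inequality, the next run fails to be good with probability at most

$$
\kappa\triangleq\frac{3R}{2\rho T}.
$$

By (1), $\mathbb P(\|\theta\|_\star>1/4)\le0.0042$, so $\mathbb EF\le J(\kappa+0.0042)$. Also,

$$
\mathbb E(\|\theta\|_\star-4\varepsilon)_+\le\frac{\mathbb E\|\theta\|_\star^2}{16\varepsilon}\le0.163\,\varepsilon .
$$

Taking expectations in (8), and using $\rho\le\varepsilon/128$, we find

$$
\mathbb E\|r_J\|_\star\le\varepsilon(0.51+21\kappa).
$$

Comparison with (7) forces $\kappa\ge1/110$. Therefore $R\ge\rho T/165=\delta\varepsilon T/1320$, and substituting the value of $\varepsilon$ proves the theorem. ∎
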